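\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Phantom variance components in logistic regression with crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\sd}{\text{\tiny$\bullet$}}
\newcommand{\nid}{N_{i\sd}}
\newcommand{\ndj}{N_{\sd j}}
\newcommand{\yid}{Y_{i\sd}}
\newcommand{\ydj}{Y_{\sd j}}
\newcommand{\muid}{\mu_{i\sd}}
\newcommand{\mudj}{\mu_{\sd j}}
\newcommand{\wid}{W_{i\sd}}
\newcommand{\eid}{e_{i\sd}}
\newcommand{\edj}{e_{\sd j}}
\newcommand{\ssa}{\sigma_A^2}
\newcommand{\ssb}{\sigma_B^2}
\newcommand{\ssah}{\hat\sigma_A^2}
\newcommand{\ssbh}{\hat\sigma_B^2}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Penalized quasi-likelihood is known for underestimating variance components from binary data. We show that it can greatly overestimate them if the dispersion parameter is estimated too, as it is in Schall's algorithm and in the scalable version of \cite{gho2}. The breakdown comes, roughly, when there are fewer successes than random effects. For crossed designs with bounded row and column counts and small variance components, we find the exact threshold. On one side of it the estimates are multiplied by a factor that has a pole at the threshold. On the other side they stay away from zero no matter how small the true variances are. We also find the sharp threshold exponent in a sparse sampling model with growing counts and arbitrary true variances. There the estimated variance can diverge like $\log N$ even though a consistent estimator exists. That result rests on a deterministic inequality, which shows that for rare responses Schall's estimate cannot take moderate values.
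\end{abstract}

\section{Introduction}

Commercial data sets often record whether customer $i$ bought, clicked on or returned item $j$. The table has $R$ rows, $C$ columns and $N\ll RC$ observed cells. The event of interest is often so rare that most customers have no successes at all. The simplest crossed random effects model for such data has conditionally independent binary responses with
\begin{equation}\label{eq:model}
\Pr(Y_{ij}=1\mid a,b)=\pi(\beta+a_i+b_j),\qquad \pi(x)=\frac{e^x}{1+e^x},
\end{equation}
for independent $a_i\sim\mathcal N(0,\ssa)$ and $b_j\sim\mathcal N(0,\ssb)$.

\cite{gho2} fit this model, with covariates, at $O(N)$ cost per iteration. They take the penalized quasi-likelihood (PQL) algorithm of \cite{schall}, solve its linear systems by backfitting, and replace its traces by diagonal approximations. They keep Schall's estimate $\hat\phi$ of the dispersion, on the grounds that a departure from one could reveal a poor fit. However, $\hat\phi$ also multiplies the ridge penalty on the random effects, so it feeds back into the fit. We ask what that feedback does when the model is correct.

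For rare responses the feedback is positive. A success with fitted probability $\mu$ adds about $1/\mu$ to Pearson's statistic. Raising the effect of its row cuts that contribution sharply, while the degrees of freedom charged for doing so are only proportional to $\mu$. Then $\hat\phi$ falls below one, the penalty weakens, and the row effect rises again. Whether this process dies out depends on how the number $K$ of successes compares to $R+C$.

Our first result is for designs with bounded row and column counts. We give an explicit number $\Gamma$, close to $(R+C)/K$ for rare events in a balanced design. If $\Gamma<1$, then small variance components are estimated with a multiplicative bias that contains the factor $1/(1-\Gamma)$. If $\Gamma>1$, then every solution of Schall's equations has $\ssah+\ssbh$ above a positive constant, however small the positive true variances are. We call that a phantom variance component. It also appears for independent coin tosses, with limiting probability at least one half. At $\beta=-2$, the intercept used in the accuracy simulations of \cite{gho2}, their algorithm has $\Gamma>1$ with as many as $11$ observations in every row and column. At a success rate of one percent that number is $194$.

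Our second result needs no model. If successes are scarce and not concentrated in a few rows, then Schall's equations have no solution with $\ssah$ in a long interval that begins near zero. We apply this to the sampling model of \cite{gho2} with arbitrary positive true variances. There is a consistent solution if $K$ exceeds $R+C$ by a power of $N$, and there is none if $K$ falls short by a power of $N$. Over an explicit range of exponents every solution has $\ssah\ge(1-o(1))\log(R/K)$, although $\ssa$ can be estimated consistently and fixing $\hat\phi=1$ gives a solution with bounded $\ssah$.

Section~\ref{sec:notation} sets out the estimating equations. Section~\ref{sec:threshold} derives the threshold and compares some ways to avoid it. Section~\ref{sec:rare} treats rare events with arbitrary variances. Section~\ref{sec:discussion} discusses consequences and limitations. The longer proofs are in Appendix~\ref{sec:proofs}.

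The closest earlier results are those of \cite{bl95} and \cite{lb96}. They expand the PQL estimates of \cite{bc93} for small variance components, with the dispersion known, and find a downward bias for binary data. Our Section~\ref{sec:threshold} uses the same kind of expansion. \cite{wright} saw in simulations that sparse multilevel structures distort the estimated dispersion, and \cite{skrondal} argue that the parameter is redundant for binary responses. It is classical that skewness ties Pearson's statistic to the fitted values in sparse data \citep{mccullagh,farrington}. \cite{touloumis} reports that an estimated dispersion can collapse under separation in generalized estimating equations. The failure we study does not need complete separation. The recent asymptotic theory for PQL by \cite{ning} concerns independent clusters and treats the variances and dispersion as working values. \cite{bellio} avoid the bias of PQL by using a composite likelihood with a probit link. We have not found the threshold, the phantom solutions or the divergence in the literature.

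\section{Notation and estimating equations}\label{sec:notation}

Let $Z_{ij}=1$ if cell $(i,j)$ is observed and $Z_{ij}=0$ otherwise. Sums over $ij$ run over observed cells, and a dot marks a sum over the observed cells of one row or column. Thus row $i$ has $\nid\ge1$ observations and $\yid$ successes, and column $j$ has $\ndj\ge1$ observations and $\ydj$ successes. We assume that $K=\sum_{ij}Y_{ij}$ satisfies $0<K<N$.

The fitted effects depend on the variances and dispersion only through $\tau=(\tau_A,\tau_B)$, where $\tau_A=\ssa/\phi$ and $\tau_B=\ssb/\phi$. We write $|\tau|=\tau_A+\tau_B$. For given $\tau$, the fit $(\hat\beta,\hat a,\hat b)$ minimizes
\begin{equation}\label{eq:objective}
\sum_{ij}\log\bigl(1+e^{-(2Y_{ij}-1)(\beta+a_i+b_j)}\bigr)
+\frac{\|a\|^2}{2\tau_A}+\frac{\|b\|^2}{2\tau_B},
\end{equation}
where $\tau_A=0$ forces $\hat a=0$ and $\tau_B=0$ forces $\hat b=0$. The minimizer is unique and continuous in $\tau\in[0,\infty)^2$. Put $\hat\eta_{ij}=\hat\beta+\hat a_i+\hat b_j$, $\mu_{ij}=\pi(\hat\eta_{ij})$ and $W_{ij}=\mu_{ij}(1-\mu_{ij})$. The fit is characterized by
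\begin{equation}\label{eq:score}
\sum_{ij}\mu_{ij}=K,\qquad
\hat a_i=\tau_A(\yid-\muid),\qquad
\hat b_j=\tau_B(\ydj-\mudj).
\end{equation}
In particular $\sum_i\hat a_i=\sum_j\hat b_j=0$.

The row effects use $d_A=\tau_Ah_A$ degrees of freedom. With the \emph{diagonal traces} of \cite{gho2},
$$
h_A=\sum_i\frac{\wid}{1+\tau_A\wid}.
$$
With Schall's \emph{exact traces}, $h_A$ is the trace of the leading $R\times R$ block of $H(I+DH)^{-1}$. Here $D=\mathrm{diag}(\tau_AI_R,\tau_BI_C)$ and $H$ is the matrix of the quadratic form $\sum_{ij}W_{ij}(a_i+b_j)^2$. The exact value is at most the diagonal one, because $(T^{-1})_{ii}\ge1/T_{ii}$ for positive definite $T$. In both cases $0<h_A\le K$ and $d_A\le R$. Column quantities are defined symmetrically.

Schall's updates are
\begin{equation}\label{eq:updates}
\ssah=\frac{\|\hat a\|^2}{d_A},\qquad
\ssbh=\frac{\|\hat b\|^2}{d_B},\qquad
\hat\phi=\frac{X^2}{N-1-d_A-d_B},
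\end{equation}
with $0/0=0$, where Pearson's statistic is
$$
X^2=\sum_{ij}\frac{(Y_{ij}-\mu_{ij})^2}{W_{ij}}=\sum_{ij}e^{-(2Y_{ij}-1)\hat\eta_{ij}}.
$$
By~\eqref{eq:score}, these updates multiply $\tau_A$ and $\tau_B$ by
\begin{equation}\label{eq:g}
g_A(\tau)=\frac{\sum_i(\yid-\muid)^2}{\hat\phi\,h_A}
\quad\text{and}\quad
g_B(\tau)=\frac{\sum_j(\ydj-\mudj)^2}{\hat\phi\,h_B}.
\end{equation}
The function $g=(g_A,g_B)^\tran$ is continuous on $[0,\infty)^2$. We call $\tau$ a \emph{solution} if each component of $g(\tau)$ is at most one, with equality whenever the corresponding component of $\tau$ is positive. At a solution $(\ssah,\ssbh)=\hat\phi\tau$.

In practice the updates~\eqref{eq:updates} alternate with one or more reweighted least squares steps for~\eqref{eq:objective}. Neither that choice nor the starting point matters for our results.

\begin{lemma}\label{lem:limit}
Suppose that Schall's iterates have $\tau_A,\tau_B>0$ and that $(\hat\beta,\hat a,\hat b,\tau)$ converges to a finite limit. Then the limiting $\tau$ is a solution.
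\end{lemma}
\begin{proof}
A least squares step solves~\eqref{eq:score} with $\mu_{ij}$ linearized about the previous iterate. The linearization error vanishes in the limit. Hence the limit is the fit at $\tau$, and the ratio of successive values of $\tau_A$ tends to $g_A(\tau)$. For a positive convergent sequence such a limiting ratio is at most one, and it is one if the sequence has a positive limit. The same holds for $\tau_B$.
\end{proof}

\section{The threshold for small variances}\label{sec:threshold}

In this section $\beta$, $\ssa$ and $\ssb$ are fixed and $N\to\infty$ along any sequence of nonrandom designs with $\nid,\ndj\le\Delta<\infty$. We assume that
$$
\frac1N\sum_i\nid^2\to n_A>2\quad\text{and}\quad\frac1N\sum_j\ndj^2\to n_B>2.
$$
In a balanced design $n_A=N/R$ and $n_B=N/C$. Let $s=\ssa+\ssb$ and $w=\pi(\beta)(1-\pi(\beta))$.

To isolate the role of the dispersion, we compare three rules for it. Each one enters the results through a constant $q$:
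$$
\begin{array}{lll}
\text{Pearson:} & \hat\phi\text{ from }\eqref{eq:updates}, & q=1/w-3,\\[1ex]
\text{fixed:} & \hat\phi=1, & q=0,\\[1ex]
\text{pooled:} & \displaystyle\hat\phi=\frac{N}{N-1-d_A-d_B}\,\frac{\sum_{ij}(Y_{ij}-\mu_{ij})^2}{\sum_{ij}W_{ij}}, & q=1.
\end{array}
$$
The Pearson value of $q$ is one plus the squared skewness of a Bernoulli variable with mean $\pi(\beta)$. Let $k=1$ for exact traces and $k=2$ for diagonal ones. Define
$$
M=\begin{pmatrix}n_A-q&k-q\\k-q&n_B-q\end{pmatrix},\qquad
f=\begin{pmatrix}(n_A-1)\ssa\\(n_B-1)\ssb\end{pmatrix}
$$
and
\begin{equation}\label{eq:gamma}
\Gamma=(q-k)\Bigl(\frac1{n_A-k}+\frac1{n_B-k}\Bigr).
\end{equation}
Because $M=\mathrm{diag}(n_A-k,n_B-k)-(q-k)\one\one^\tran$, it is positive definite exactly when $\Gamma<1$. Also
\begin{equation}\label{eq:left}
v^\tran M=(1-\Gamma)\one^\tran\quad\text{for}\quad v=\Bigl(\frac1{n_A-k},\frac1{n_B-k}\Bigr)^\tran.
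\end{equation}

\begin{lemma}\label{lem:expand}
There is a $c>0$ such that for $s\le c$, uniformly over $|\tau|\le c$,
\begin{align*}
\log g(0)&=wf+O(s^2)+o_p(1),\quad\text{and}\\
\log g(\tau)&=\log g(0)-wM\tau+|\tau|\bigl\{O(|\tau|+s)+o_p(1)\bigr\}.
\end{align*}
Logarithms are taken componentwise. The value of $c$ and the implied constants depend only on $\beta$ and $\Delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:expand}.
\end{proof}

\begin{theorem}\label{thm:threshold}
There are positive constants $s_0$, $c_0$ and $c_1$, not depending on $\ssa$ or $\ssb$, such that the following hold for $s\le s_0$.

(a) Let $\Gamma<1$, and let $t$ minimize $t^\tran Mt-2f^\tran t$ over $[0,\infty)^2$. With probability tending to one there is a solution with $|\tau|\le c_0$. All such solutions satisfy
$$
(\ssah,\ssbh)^\tran=t+O(s^2)+o_p(1).
$$

(b) Let $\Gamma>1$. If $s>0$, then with probability tending to one every solution satisfies
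$$
\ssah+\ssbh\ge c_1.
$$
If $s=0$, then the same event has probability at least $1/2-o(1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:threshold}.
\end{proof}

When $0\le\Gamma<1$, the matrix $M^{-1}$ has nonnegative entries, so $t=M^{-1}f$. By~\eqref{eq:left} the total estimated variance is then, to first order,
\begin{equation}\label{eq:inflation}
\frac1{1-\Gamma}\Bigl(\frac{n_A-1}{n_A-k}\,\ssa+\frac{n_B-1}{n_B-k}\,\ssb\Bigr).
\end{equation}
For example, take the Pearson rule with diagonal traces, $\beta=-2$ and $n_A=n_B=n$. Then $q\approx6.52$, and~\eqref{eq:inflation} is about $s(n-1)/(n-11.05)$. The total variance is more than doubled at $n=20$, and part (b) applies for $3\le n\le11$. The trace approximation is not to blame, since with exact traces part (b) applies up to $n=12$.

The other two rules have $\Gamma\le0$ at every success rate. The fixed rule with exact traces multiplies equal variances by $(n-1)/(n+1)$, which is the familiar downward bias of PQL. The pooled rule with exact traces has $t=(\ssa,\ssb)^\tran$. Thus replacing Pearson's sum of ratios by a ratio of sums removes both the threshold and the first order bias.

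\section{Rare events with arbitrary variances}\label{sec:rare}

From here on we use the Pearson rule unless we say otherwise.

\subsection{A gap in the possible estimates}

Nothing in this subsection is random. Let $\bar p=K/(C\min_j\ndj)$, and put
\begin{align*}
\varepsilon&=2\max_i\sum_jZ_{ij}\max\Bigl(\frac{\ydj}{\ndj},\,\bar p\Bigr),\quad\text{and}\\
Q&=\min_{x\in\mathbb R^C}\sum_i\Bigl(\yid-\sum_jZ_{ij}x_j\Bigr)^2.
\end{align*}
The number $\varepsilon$ bounds the successes that the column rates would predict for any row. It equals $2K/R$ in a balanced design whose columns have equal success rates. The residual sum of squares $Q$ measures the variation in the row totals that the columns cannot explain. For rare events, $Q>K$ indicates more than Poisson variation.

\begin{theorem}\label{thm:gap}
Let $L\ge1$, and suppose that
$$
\delta\equiv\max\biggl\{\frac\varepsilon K\sum_i\yid e^{L\yid},\ \frac{C+1}N\biggr\}\le\frac1{100}.
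$$
Then, with exact or diagonal traces, every solution satisfies
$$
\ssah\le14\delta\qquad\text{or}\qquad\ssah\ge(1-2\delta)L-1.
$$
If $Q>KN/(N-C-1)$, then every solution satisfies the second inequality.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:gap}.
\end{proof}

Solutions exist under a mild condition, so the theorem is not vacuous.

\begin{proposition}\label{prop:exist}
With diagonal traces, there is a solution whenever every column contains a success and every row contains a failure.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof:exist}.
\end{proof}

If successes are evenly spread, then $L$ can be nearly $\log(R/K)$. The next example shows that the upper end of the gap is then correct to within a factor of two. The example has no clustering at all, since no row has two successes.

\begin{proposition}\label{prop:example}
Fix $n\ge2$. Let $R$ and $K$ be multiples of $C\ge n$, and let row $i$ be observed in columns $i,\dots,i+n-1$ modulo $C$. Give each row $i\le K$ a success in column $i$ modulo $C$, and let all other responses be zero. As $\theta=K/R\to0$, there is a solution with
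$$
\ssah=2\log(1/\theta)+O(1)\quad\text{and}\quad\hat\phi=\theta(1+o(1)).
$$
\end{proposition}
\begin{proof}
For $x>0$, let $\mu_1$ and $\mu_0$ be the probabilities whose logits differ by $x$ and that satisfy $\theta\mu_1+(1-\theta)\mu_0=\theta/n$. Give the first $K$ rows the effect $(1-\theta)x$ and probability $\mu_1$, and the others the effect $-\theta x$ and probability $\mu_0$. This solves~\eqref{eq:score} for $\tau_A=\theta x/(n\mu_0)$ and $\tau_B=0$. All column residuals vanish, so $g_B=0$.

Uniformly for $x/\log(1/\theta)\in[3/2,3]$, we have $\mu_1\to1/n$ and $\mu_0\sim e^{-x}/(n-1)$. It follows that $d_A=K(x+O(1))$ and $X^2\sim nK$, while $\|\hat a\|^2=K(1-\theta)x^2$. Hence $\ssah=x+O(1)$, $\hat\phi\sim\theta$ and
$$
g_A=\frac{\ssah}{\hat\phi\tau_A}\sim\frac n{n-1}\,\frac{e^{-x}}{\theta^2}.
$$
By continuity $g_A=1$ for some $x=2\log(1/\theta)+O(1)$.
\end{proof}

\subsection{The sparse sampling model}

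We now adopt the sampling model of \cite{gho1,gho2}. For a size parameter $S\to\infty$ there are $R=S^\rho$ rows and $C=S^\kappa$ columns, with $\rho,\kappa\in(0,1)$ and $\rho+\kappa>1$. We label the factors so that $\rho\ge\kappa$. The $Z_{ij}$ are independent of each other and of the random effects, and for a constant $\Upsilon$,
$$
\frac S{RC}\le\Pr(Z_{ij}=1)\le\frac{\Upsilon S}{RC}.
$$
Responses follow~\eqref{eq:model} with any fixed $\ssa,\ssb>0$. To allow for rare events we take
$$
\beta=(\xi-1)\log S+O(1),\qquad 0<\xi\le1.
$$
Then $N$ is of order $S$ and $K=S^{\xi+o(1)}$. A fixed intercept corresponds to $\xi=1$.

\begin{theorem}\label{thm:sparse}
In this model, with diagonal traces, the following hold with probability tending to one.

(a) If $\xi>\rho$, then there is a solution with $(\ssah,\ssbh,\hat\phi)=(\ssa,\ssb,1)+o(1)$.

(b) If $\xi<\rho$ and $0<\ell<\min(\rho-\xi,1-\kappa)$, then no solution has
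$$
1/\log S\le\ssah\le\ell\log S.
$$

(c) If $\max(\kappa,\rho/2)<\xi<\rho$ and $0<\ell<\rho-\xi$, then solutions exist, and they all have $\ssah>\ell\log S$.

(d) For $\xi$ as in (c), the equations with $\hat\phi$ fixed at one have a solution with $\ssah=O(1)$.

Moreover, for $\xi$ as in (c) there is a consistent estimator of $\ssa$.
\end{theorem}
\begin{proof}
See Appendices~\ref{sec:proof:consistent} and~\ref{sec:proof:diverge}.
\end{proof}

The number of observations in every row and column grows like a power of $N$ in all of these cases. That is the usual condition under which PQL is expected to work, and it does not prevent the failure.

\section{Discussion}\label{sec:discussion}

Before estimating a dispersion for binary data with random effects, one should count the rarer outcome and compare it to the number of levels. The Stitch Fix response analyzed by \cite{gho2} is not rare, and our results do not put that analysis in doubt. Those data have $744{,}482$ rows and five million observations, so on the same design any event with a rate below $14$ percent has fewer successes than rows.

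A value $\hat\phi<1$ need not indicate lack of fit. The proof of Lemma~\ref{lem:expand} shows that $\hat\phi$ is about $1-(1-3w)|\tau|$ under the correct model. For a given $\tau$ the model-based covariance of the fixed effects is proportional to $\hat\phi$, so errors in $\hat\phi$ also reach the standard errors. The fixed and pooled rules both keep the cost of an iteration at $O(N)$, although our support for the pooled rule is limited to small variances.

We have left out covariates, since the failure is already present without them. Parts (a) of Theorems~\ref{thm:threshold} and~\ref{thm:sparse} provide a well behaved solution but do not exclude others. We have not treated the boundary case $\xi=\rho$. Proposition~\ref{prop:example} suggests that the solutions in Theorem~\ref{thm:sparse}(c) have $\ssah\sim2\log(R/K)$, and we have proved only a lower bound of half that size. Finally, our results describe limits of the iteration. Near $\tau=0$ the multipliers~\eqref{eq:g} can be very close to one, so a run with a stopping tolerance may halt before it approaches any solution.

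\begin{thebibliography}{99}
\bibitem[Baldi and Rinott(1989)]{baldi} Baldi, P. and Y. Rinott (1989). On normal approximations of distributions in terms of dependency graphs. \emph{Annals of Probability} 17, 1646--1650.
\bibitem[Bellio et~al.(2025)]{bellio} Bellio, R., S. Ghosh, A.~B. Owen, and C. Varin (2025). Consistent and scalable composite likelihood estimation of probit models with crossed random effects. arXiv:2308.15681.
\bibitem[Breslow and Clayton(1993)]{bc93} Breslow, N.~E. and D.~G. Clayton (1993). Approximate inference in generalized linear mixed models. \emph{Journal of the American Statistical Association} 88, 9--25.
\bibitem[Breslow and Lin(1995)]{bl95} Breslow, N.~E. and X. Lin (1995). Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika} 82, 81--91.
\bibitem[Farrington(1996)]{farrington} Farrington, C.~P. (1996). On assessing goodness of fit of generalized linear models to sparse data. \emph{Journal of the Royal Statistical Society, Series B} 58, 349--360.
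\bibitem[Ghosh et~al.(2022a)]{gho1} Ghosh, S., T. Hastie, and A.~B. Owen (2022a). Backfitting for large scale crossed random effects regressions. \emph{Annals of Statistics} 50, 560--583.
\bibitem[Ghosh et~al.(2022b)]{gho2} Ghosh, S., T. Hastie, and A.~B. Owen (2022b). Scalable logistic regression with crossed random effects. \emph{Electronic Journal of Statistics} 16, 4604--4635. arXiv:2105.13747.
\bibitem[Han et~al.(2023)]{han} Han, R., Y. Xu, and K. Chen (2023). A general pairwise comparison model for extremely sparse networks. \emph{Journal of the American Statistical Association} 118, 2422--2432.
\bibitem[Hoffman(1952)]{hoffman} Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\bibitem[Lin and Breslow(1996)]{lb96} Lin, X. and N.~E. Breslow (1996). Bias correction in generalized linear mixed models with multiple components of dispersion. \emph{Journal of the American Statistical Association} 91, 1007--1016.
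\bibitem[McCullagh(1985)]{mccullagh} McCullagh, P. (1985). On the asymptotic distribution of Pearson's statistic in linear exponential-family models. \emph{International Statistical Review} 53, 61--67.
\bibitem[Ning et~al.(2024)]{ning} Ning, X., F.~K.~C. Hui, and A.~H. Welsh (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. arXiv:2405.01026.
\bibitem[Schall(1991)]{schall} Schall, R. (1991). Estimation in generalized linear models with random effects. \emph{Biometrika} 78, 719--727.
\bibitem[Simons and Yao(1999)]{simons} Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics} 27, 1041--1060.
\bibitem[Skrondal and Rabe-Hesketh(2007)]{skrondal} Skrondal, A. and S. Rabe-Hesketh (2007). Redundant overdispersion parameters in multilevel models for categorical responses. \emph{Journal of Educational and Behavioral Statistics} 32, 419--430.
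\bibitem[Touloumis(2026)]{touloumis} Touloumis, A. (2026). Jeffreys-type penalized GEE for correlated binary data with an odds-ratio parameterization. arXiv:2606.16058.
\bibitem[Wright(1997)]{wright} Wright, D.~B. (1997). Extra-binomial variation in multilevel logistic models with sparse structures. \emph{British Journal of Mathematical and Statistical Psychology} 50, 21--29.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:expand}}\label{sec:proof:expand}

Let $\bar Y=K/N$, $\hat w=\bar Y(1-\bar Y)$ and $e_{ij}=Y_{ij}-\bar Y$. All responses have the same mean. Two responses in one row have covariance $w^2\ssa+O(s^2)$, and similarly for columns. Sets of responses that share no row or column are independent. Since the counts are bounded, Chebyshev's inequality gives $\hat w=w+O(s)+o_p(1)$ and, up to $o_p(1)$ terms,
\begin{equation}\label{eq:lln}
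\begin{aligned}
\frac1N\sum_i\eid^2&=\hat w+(n_A-1)w^2\ssa+O(s^2),&\qquad
\frac1N\sum_{ij}\eid&=0,\\
\frac1N\sum_{ij}\eid^2&=n_Aw+O(s),&
\frac1N\sum_{ij}\eid\edj&=w+O(s).
\end{aligned}
\end{equation}
The column analogues hold too. At $\tau=0$ we have $h_A=N\hat w$, and $\hat\phi$ is $1$ or $N/(N-1)$. This proves the first claim.

Write $\doteq$ for equality up to $|\tau|\{O(|\tau|+s)+o_p(1)\}$, uniformly in $\tau$ and over cells. Let $x_{ij}=\hat\eta_{ij}-\pi^{-1}(\bar Y)$. By~\eqref{eq:score}, $|\hat a_i+\hat b_j|\le\Delta|\tau|$, and then the intercept equation gives $|x_{ij}|\le2\Delta|\tau|$. So $\mu_{ij}=\bar Y+\hat wx_{ij}+O(|\tau|^2)$. Putting this back into~\eqref{eq:score} yields $\sum_{ij}x_{ij}=O(N|\tau|^2)$ and $\hat a_i=\tau_A\eid+O(|\tau|^2)$, and likewise for $\hat b_j$. With~\eqref{eq:lln} we obtain
$$
x_{ij}\doteq\tau_A\eid+\tau_B\edj
\quad\text{and}\quad
\frac1N\sum_{ij}e_{ij}x_{ij}\doteq w|\tau|.
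$$
The numerator of $g_A$ therefore satisfies
$$
\frac1N\sum_i(\yid-\muid)^2\doteq\frac1N\sum_i\eid^2-2w^2(n_A\tau_A+\tau_B).
$$

Next, $\sum_{ij}W_{ij}=N\hat w-\sum_{ij}(\mu_{ij}-\bar Y)^2=N\hat w+O(N|\tau|^2)$. For exact traces we use $H(I+DH)^{-1}=H-HDH+O(|\tau|^2)$ in operator norm. For both kinds of trace,
$$
h_A=N\hat w-\tau_A\sum_i\wid^2-(2-k)\tau_B\sum_{ij}W_{ij}^2+O(N|\tau|^2).
$$
Thus $h_A/N\doteq\hat w-w^2\{n_A\tau_A+(2-k)\tau_B\}$ and $(d_A+d_B)/N\doteq w|\tau|$.

At $\tau=0$ we have $X^2=N$. There the derivative of $e^{-(2Y_{ij}-1)\hat\eta_{ij}}$ with respect to $\hat\eta_{ij}$ is $-(1-\bar Y)/\bar Y$ for a success and $\bar Y/(1-\bar Y)$ for a failure. That is a constant minus $e_{ij}(1-2\hat w)/\hat w$. Hence
$$
X^2/N\doteq1-(1-2w)|\tau|.
$$
Similarly $\sum_{ij}(Y_{ij}-\mu_{ij})^2/\sum_{ij}W_{ij}\doteq1-2w|\tau|$. For each of the three rules it follows that $\log\hat\phi(\tau)\doteq\log\hat\phi(0)-wq|\tau|$. Combining the expansions,
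$$
\log g_A(\tau)-\log g_A(0)\doteq-w(n_A\tau_A+k\tau_B-q|\tau|),
$$
which is the first component of $-wM\tau$. The second follows by symmetry. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof:threshold}

Let $\mathcal D=\{\tau\in[0,\infty)^2:|\tau|\le c_0\}$. We choose $c_0$ small, and then $s_0$ small.

For part (a), apply Brouwer's theorem to the map that sends $\tau$ to the Euclidean projection of $\tau+\log g(\tau)$ on $\mathcal D$. A fixed point satisfies
\begin{equation}\label{eq:vi}
(\tau'-\tau)^\tran\log g(\tau)\le0\quad\text{for all }\tau'\in\mathcal D.
\end{equation}
Every solution in $\mathcal D$ also satisfies~\eqref{eq:vi}, and a point satisfying~\eqref{eq:vi} with $|\tau|<c_0$ is a solution. Since $M$ is positive definite, $|t|=O(s)$ and so $t\in\mathcal D$. The definition of $t$ gives $(\tau-t)^\tran(f-Mt)\le0$. Taking $\tau'=t$ in~\eqref{eq:vi} and using Lemma~\ref{lem:expand}, we get
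$$
w(\tau-t)^\tran M(\tau-t)\le\|\tau-t\|\bigl\{O(s^2+|\tau|^2)+o_p(1)\bigr\}.
$$
For small $c_0$ this implies first that $|\tau|=O(s)+o_p(1)$, and then that $\tau=t+O(s^2)+o_p(1)$. In particular $|\tau|<c_0$ with probability tending to one. Because $\hat\phi=1+O(|\tau|)+o_p(1)$, part (a) follows.

For part (b), Lemma~\ref{lem:expand} and~\eqref{eq:left} show that with probability tending to one,
$$
v^\tran\log g(\tau)\ge v^\tran\log g(0)+\tfrac12w(\Gamma-1)|\tau|\quad\text{for all }\tau\in\mathcal D.
$$
A solution has $v^\tran\log g(\tau)\le0$. So there is none in $\mathcal D$ if $v^\tran\log g(0)>0$.

For $0<s\le s_0$ that event has probability tending to one, since $v^\tran f\ge s$. For $s=0$ the responses are independent with mean $p=\pi(\beta)$, and
$$
\log g_A(0)=\frac1{Nw}\sum_i\sum_{j\ne j'}Z_{ij}Z_{ij'}(Y_{ij}-p)(Y_{ij'}-p)+O_p(1/N).
$$
Thus $Nv^\tran\log g(0)$ is, up to $O_p(1)$, a sum of bounded, centered, uncorrelated terms indexed by unordered pairs of cells. Their dependency graph has bounded degree, and their total variance is of order $N$. Such sums are asymptotically normal \citep{baldi}, so the event has limiting probability $1/2$.

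It remains to consider a solution outside $\mathcal D$, say with $\tau_A\ge c_0/2$. The $\mu_{ij}$ have mean $\bar Y$, so
$$
\|\mu-\bar Y\|\le\|\mu-\pi(\hat\beta)\|\le\sqrt\Delta\,(\|\hat a\|+\|\hat b\|).
$$
Also $\eid=\hat a_i/\tau_A+(\muid-\nid\bar Y)$, and therefore
$$
\Bigl(\sum_i\eid^2\Bigr)^{1/2}\le(2/c_0+\Delta)(\|\hat a\|+\|\hat b\|).
$$
By~\eqref{eq:lln} the left side exceeds $(Nw/2)^{1/2}$ with probability tending to one. Since $d_A,d_B\le N$, we conclude that $\ssah+\ssbh\ge(\|\hat a\|^2+\|\hat b\|^2)/N\ge c_1$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:proof:gap}

Fix any $\tau_B\ge0$. Until the last step we take $0\le\tau_A\le L$, and we write $\bar\tau=\min(\tau_A,1)\ge\tau_A/L$. Call row $i$ active if $\yid\ge1$. The definitions give $K\max_i\nid/N\le\varepsilon\le\delta e^{-L}$. In particular $K\le\delta N$ and $\varepsilon\tau_A\le\delta\bar\tau$. By~\eqref{eq:score}, $\hat a_i\le\tau_A\yid$. Convexity in $\tau_A$ now gives
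\begin{equation}\label{eq:convex}
\varepsilon\sum_i\yid(e^{\tau_A\yid}-1)\le\delta K\bar\tau
\quad\text{and hence}\quad
\sum_i\nid(e^{\hat a_i}-1)_+\le\delta N\bar\tau.
\end{equation}

\emph{The fitted effects.} Let $o_j=\hat\beta+\hat b_j$ and $u=-\min_i\hat a_i\ge0$, so that $\pi(o_j-u)\le\mudj/\ndj$. If $\hat b_j>0$, then $\mudj<\ydj$ and so $\pi(o_j-u)\le\ydj/\ndj\le1/2$. Thus either $\hat b=0$, or all $o_j-u$ lie in $(-\infty,0]$, where $\pi$ is convex. In both cases
$$
\pi(\hat\beta-u)\le\frac1C\sum_j\pi(o_j-u)\le\bar p.
$$
This covers the columns with $\hat b_j\le0$. For every $j$ we now have $e^{o_j-u}\le2\max(\ydj/\ndj,\bar p)$, and so $\sum_jZ_{ij}e^{o_j}\le\varepsilon e^u$ for every $i$. A row with $\hat a_i=-u$ has $u\le\tau_A\muid\le\tau_A\varepsilon$. Therefore
\begin{equation}\label{eq:offsets}
e^u-1\le2\delta\bar\tau\quad\text{and}\quad\sum_jZ_{ij}e^{o_j}\le2\varepsilon\quad\text{for all }i.
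\end{equation}
An active row either has $\hat a_i\ge\tau_A$, or has $\muid\le2\varepsilon e^L\le2\delta$. By~\eqref{eq:score},
\begin{equation}\label{eq:active}
\hat a_i\ge(1-2\delta)\tau_A\quad\text{for every active row.}
\end{equation}

\emph{Pearson's statistic.} For any increasing function $\psi$ we have $\sum_j(\ydj-\mudj)\psi(o_j)\ge0$. Indeed these residuals sum to zero, and either they equal $\hat b_j/\tau_B$ or all $o_j$ are equal. Taking $\psi(x)=-e^{-x}$ and then $\psi(x)=e^x$ gives
\begin{align*}
\sum_j\ydj e^{-o_j}&\le\sum_{ij}\mu_{ij}e^{-o_j}=\sum_{ij}(1-\mu_{ij})e^{\hat a_i}\le N-K+\delta N\bar\tau,\\
\sum_j(\ndj-\ydj)e^{o_j}&\le\sum_{ij}(1-\mu_{ij})e^{o_j}=\sum_{ij}\mu_{ij}e^{-\hat a_i}\le Ke^u.
\end{align*}
To pass from these sums to $X^2$, use~\eqref{eq:active} for the successes, and use~\eqref{eq:convex} with $e^{o_j}\le1$ for the failures. The result is
$$
X^2\le e^{-0.98\tau_A}(N-K+\delta N\bar\tau)+Ke^u+\delta N\bar\tau\le N(1-\bar\tau/2),
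$$
because $1-e^{-0.98\tau_A}\ge0.62\bar\tau$. Also $d_A\le\tau_AK\le\delta N\bar\tau$ and $d_B\le C$. With $\chi=(C+1)/N\le\delta$,
\begin{equation}\label{eq:phibound}
0<\hat\phi\le\frac{1-\bar\tau/2}{1-\chi-\delta\bar\tau}.
\end{equation}

\emph{The row residuals.} Let $m_i=\sum_jZ_{ij}\pi(o_j)$. Then $m_i\le2\varepsilon$ and
\begin{equation}\label{eq:m}
e^{-u}m_i\le\muid\le e^{\tau_A\yid}m_i.
\end{equation}
Put $Q_0=\sum_i(\yid-m_i)^2$. We have $Q_0\ge Q$, and $Q_0\ge(1-4\delta)K$ because $\yid^2\ge\yid$. By~\eqref{eq:convex}, \eqref{eq:offsets} and~\eqref{eq:m},
\begin{align*}
\sum_i(\yid-\muid)^2&\ge Q_0-2\sum_i\yid(\muid-m_i)-2\sum_im_i(m_i-\muid)\\
&\ge Q_0-4\delta K\bar\tau-8\delta^2K\bar\tau\ \ge\ Q_0-5\delta K\bar\tau.
\end{align*}
Together with $h_A\le K$ and~\eqref{eq:phibound}, this yields
$$
g_A\ge\frac{Q_0(1-\chi)}K\cdot\frac{1-7\delta\bar\tau}{1-\bar\tau/2}
\ge\frac{Q_0(1-\chi)}K\,(1+0.4\bar\tau).
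$$
If $Q(1-\chi)>K$, then $g_A>1$ and no solution has $\tau_A\le L$. In any case, a solution with $\tau_A\le L$ has $(1-5\delta)(1+0.4\bar\tau)\le1$. Then $\tau_A\le13.2\delta$, and $\ssah=\hat\phi\tau_A\le14\delta$.

\emph{Larger $\tau_A$.} Now let $\tau_A>L$. Suppose that there are $K_+$ active rows, and put $x=\|\hat a\|/\sqrt{K_+}$. Comparing~\eqref{eq:objective} at two penalties shows that $\|\hat a\|$ is nondecreasing in $\tau_A$ for fixed $\tau_B$. So~\eqref{eq:active} at $\tau_A=L$ gives $x\ge(1-2\delta)L$. In the diagonal formula for $d_A$, an active row contributes at most one, and any other row contributes at most $\tau_A\muid=-\hat a_i$. Since $\sum_i\hat a_i=0$, both kinds of trace satisfy
$$
d_A\le K_++\sum_{i\text{ active}}\hat a_i\le K_+(1+x).
$$
Hence $\ssah\ge x^2/(1+x)\ge x-1$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}\label{sec:proof:exist}

In this proof, constants may depend on the data but not on $\tau$. Call $(2Y_{ij}-1)\hat\eta_{ij}$ the margin of a cell. From any column we can move to a row through a success, and from any row to a column through a failure. So some cycle of cells alternates between successes and failures. The margins on that cycle sum to zero. Hence $X^2\ge1$ and $1/\hat\phi\le N$.

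The minimum of~\eqref{eq:objective} is at most $N\log2$, so the margins are bounded below. It follows that $W_{ij}\ge c|Y_{ij}-\mu_{ij}|$ for some $c>0$, and then $\tau_A\wid\ge c|\hat a_i|$. Thus $d_A\ge c\|\hat a\|_\infty/(1+c\|\hat a\|_\infty)$, and
$$
\tau_Ag_A\le N\|\hat a\|^2/d_A=O(1+\|\hat a\|^2).
$$

Let $T=\log\tau_A\ge1$. Consider the set of $(\beta,a,b)$ with $|b_j|\le|\hat b_j|$ for all $j$, and with each margin at least the smaller of $T$ and the fitted margin. This polyhedron contains the fit, and the origin violates its constraints by at most $T$. By the theorem of \cite{hoffman}, the distance from a point to a nonempty polyhedron is at most the largest violation times a constant that depends only on the constraint matrix. So the set contains a point of norm $O(T)$. Comparing~\eqref{eq:objective} at that point and at the fit gives $\|\hat a\|^2\le O(T^2)+2\tau_ANe^{-T}=O(T^2)$.

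Therefore $g_A<1$ for all large $\tau_A$, uniformly in $\tau_B$, and symmetrically for $g_B$. On a large square $[0,T_0]^2$, the projection of $\tau+g(\tau)-\one$ has a fixed point. Neither coordinate of that point can equal $T_0$, so it is a solution. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}(a)}\label{sec:proof:consistent}

Here and in the next subsection, assertions hold with probability tending to one. The true effects are all $O(\sqrt{\log S})$. So the true probabilities $\pi_{ij}$ and the weights $w_{ij}=\pi_{ij}(1-\pi_{ij})$ are all $S^{\xi-1+o(1)}$. By Chernoff's bound, every $\nid/S^{1-\rho}$ and every $\ndj/S^{1-\kappa}$ lies in $[1/2,2\Upsilon]$.

We bound the largest error by growing level sets, a method used for paired comparisons by \cite{simons} and \cite{han}. Regard rows and columns as vertices and observed cells as edges with weights $w_{ij}$. Let $D_\nu$ be the total weight at vertex $\nu$, and let $\mathrm{vol}(U)=\sum_{\nu\in U}D_\nu$.

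Suppose that $U$ holds fractions $\alpha_1$ of the rows and $\alpha_2$ of the columns, with $\alpha=\alpha_1+\alpha_2\le1$. The expected number of edges leaving $U$ is at least $S(\alpha-2\alpha_1\alpha_2)\ge S\alpha/2$. The actual number is below $S\alpha/4$ with probability at most $e^{-S\alpha/16}\le\exp(-|U|S^{1-\rho}/16)$. Take a union bound, and note that every set or its complement has $\alpha\le1$. It follows that for some $h=S^{-o(1)}\le1$, the edges leaving any set $U$ have weight at least $h\min(\mathrm{vol}(U),\mathrm{vol}(U^c))$.

Let $\tau$ range over a fixed compact rectangle in $(0,\infty)^2$ with $(\ssa,\ssb)$ in its interior. Put $x_i=\hat a_i-a_i$ for rows and $x_j=\beta+b_j-\hat\beta-\hat b_j$ for columns. The error in $\hat\eta_{ij}$ is $x_i-x_j$. View $\mu_{ij}-\pi_{ij}$ as a flow from $i$ to $j$. It runs from higher to lower $x$, and its size is at least $w_{ij}(1-e^{-|x_i-x_j|})$.

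Let bars denote averages over rows or over columns. By~\eqref{eq:score}, the net flows out of row $i$ and column $j$ are
$$
(\yid-\pi_{i\sd})-\frac{a_i-\bar a}{\tau_A}-\frac{x_i-\bar x_A}{\tau_A}
\quad\text{and}\quad
-(\ydj-\pi_{\sd j})+\frac{b_j-\bar b}{\tau_B}-\frac{x_j-\bar x_B}{\tau_B}.
$$
We have $D_\nu\ge S^{\xi-\rho-o(1)}$. By Bernstein's inequality, the first two terms at each vertex total at most $\omega D_\nu$ in absolute value, where $\omega=S^{-(\xi-\rho)/3}$. The third terms have a nonpositive sum over any upper level set $U=\{\nu:x_\nu\ge z\}$. So the flow out of $U$ is at most $\omega\,\mathrm{vol}(U)$.

Let $z_0=4\omega/h$, which tends to zero. The edges leaving $U$ along which $x$ drops by $z_0$ or more have weight at most $2\omega\,\mathrm{vol}(U)/z_0=h\,\mathrm{vol}(U)/2$. As long as $U$ has at most half of the total volume, lowering $z$ by $z_0$ therefore multiplies $\mathrm{vol}(U)$ by at least $1+h/2$. Starting from $z=\max x$, we pass half of the volume in $O(h^{-1}\log S)$ steps. The same argument applies to lower level sets, and the two final sets must meet. Hence $\max x-\min x=O(\omega h^{-2}\log S)\to0$.

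It follows, uniformly in $\tau$, that $\|\hat a\|^2/R\to\ssa$ and $d_A/R\to1$, and likewise for columns. Also $X^2$ is $1+o(1)$ times Pearson's statistic at the true probabilities. Given the design and the effects, that statistic has independent terms with mean one and variance at most $1/w_{ij}$. Hence $X^2/N\to1$ and $\hat\phi\to1$. The continuous map $\tau\mapsto(\ssah,\ssbh)/\hat\phi$ thus converges uniformly on the rectangle to $(\ssa,\ssb)$. Brouwer's theorem gives the required solution. \qed

\subsection{Proof of the rest of Theorem~\ref{thm:sparse}}\label{sec:proof:diverge}

Let $\xi<\rho$ and $\theta=S^{\xi-\rho}$. Chernoff's bound gives $K=S^{\xi+o(1)}$, $\max_i\yid\le S^{o(1)}$ and $\max_j\ydj\le S^{(\xi-\kappa)_++o(1)}$.

\emph{Part (b).} Given the data outside row $i$, the sum $\sum_jZ_{ij}\ydj-\yid$ has independent terms. Each is at most $\max_j\ydj$, and their total mean is at most $\Upsilon KS/(RC)$. Bernstein's inequality and a union bound over $i$ give
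\begin{equation}\label{eq:eps}
\varepsilon\le O(K/R)+S^{\max(\xi,\kappa)-1+o(1)}\le S^{-\ell_0+o(1)},
\end{equation}
where $\ell_0=\min(\rho-\xi,1-\kappa)$. Take $L=\ell'\log S$ with $\ell<\ell'<\ell_0$. Given the design and the effects,
\begin{equation}\label{eq:mgf}
\e\bigl(\yid e^{L\yid}\bigr)\le\pi_{i\sd}e^L\exp(\pi_{i\sd}e^L)\le\theta e^LS^{o(1)}.
\end{equation}
By Markov's inequality, $\delta$ is at most a negative power of $S$. Theorem~\ref{thm:gap} now gives part (b).

\emph{Part (c) and the consistent estimator.} Let $\max(\kappa,\rho/2)<\xi<\rho$. By Bernstein's inequality the sums $T_i=\sum_jZ_{ij}e^{\beta+b_j}$ all lie between two positive multiples of $\theta$. Their individual terms are uniformly $o(\theta)$. Condition on $Z$ and $b$, which makes the entries of $y=(Y_{1\sd},\dots,Y_{R\sd})^\tran$ independent. Its mean $\lambda$ lies in the column space of the $R\times C$ matrix $Z$. By dominated convergence, uniformly in $i$,
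$$
\lambda_i=(e^{\ssa/2}+o(1))T_i\quad\text{and}\quad
\e\bigl(\yid(\yid-1)\bigr)=(e^{2\ssa}+o(1))T_i^2.
$$
The $r$th factorial moment of $\yid$ is at most $T_i^r\,\e(e^{ra_i})$. So $\yid$ has variance $O(\theta)$ and $\yid(\yid-1)$ has variance $O(\theta^2)$. Thus $K$ is of order $R\theta$. Since $\|\lambda\|^2$ is of order $R\theta^2=S^{2\xi-\rho}\to\infty$,
$$
V\equiv\sum_i\yid(\yid-1)=(e^{\ssa}+o_p(1))\|\lambda\|^2.
$$

Let $P$ project onto the column space of $Z$. Its rank is at most $C$, and $\kappa<\xi$, so
\begin{equation}\label{eq:proj}
\|Py-\lambda\|^2=O_p(C\theta)=o_p(R\theta^2).
\end{equation}
Therefore $\log(V/\|Py\|^2)$ is a consistent estimator of $\ssa$. Furthermore
$$
Q-K=V-\|Py\|^2=(e^{\ssa}-1+o_p(1))\|\lambda\|^2,
$$
while $K(C+1)/N=o(R\theta^2)$. The last condition of Theorem~\ref{thm:gap} holds, and $\ell_0=\rho-\xi$, so every solution has $\ssah>\ell\log S$. Every column has a success because $\xi>\kappa$, and every row has a failure because $\yid\le S^{o(1)}$. Proposition~\ref{prop:exist} completes part (c).

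\emph{Part (d).} Fix $\tau_A=T\ge1$ and let $\tau_B$ be arbitrary. We use the bounds on the fit from Appendix~\ref{sec:proof:gap} with $L=T$, for which $\delta\to0$. The positive constants $c_2,c_3,c_4$ below do not depend on $T$.

By~\eqref{eq:eps}, $m_i\le2\varepsilon=O(\theta)$. By~\eqref{eq:convex} and~\eqref{eq:m}, $\sum_im_i\ge(1-2\delta)K$. The vector $m$ lies in the column space of $Z$, so~\eqref{eq:proj} gives
$$
y^\tran m=\lambda^\tran m+o(R\theta^2)\ge c_2R\theta^2.
$$
Active rows have $\muid\ge e^{T/2}m_i/2$, by~\eqref{eq:offsets} and~\eqref{eq:active}. By~\eqref{eq:mgf} with $L=2T$, we have $\sum_ie^{2T\yid}=R(1+o(1))$, and so $\sum_i\muid^2\le c_3R\theta^2$. Finally $h_A\ge K-(1+T)\sum_i\muid^2$. Altogether
\begin{align*}
\sum_i(\yid-\muid)^2-h_A
&\le V-2\sum_i\yid\muid+(2+T)\sum_i\muid^2\\
&\le R\theta^2\bigl\{c_4(1+T)-c_2e^{T/2}\bigr\}.
\end{align*}
This is negative for a large enough constant $T$. With $\hat\phi=1$ we then have $g_A<1$ whenever $\tau_A=T$. The argument of Appendix~\ref{sec:proof:exist} also applies with $\hat\phi=1$, and gives $g_B<1$ at some $\tau_B=T_0$. The fixed point argument there, applied to $[0,T]\times[0,T_0]$, produces a solution with $\ssah=\tau_A\le T$. \qed

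\end{document}
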